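# The Sample Size of Closed-Loop Robust Pricing over an Unknown Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells a fixed inventory of one product over $T$ periods. It knows its nominal demand curves, but it knows the demand shocks only through independent past seasons. The shocks may be arbitrarily dependent across periods, and their path lies in an unknown convex set. We ask how many seasons are needed to match the worst-case performance of the best closed-loop policy designed with knowledge of that set, up to a normalized loss $\eta$ and outside a fraction $\epsilon$ of future seasons. For bounded demand, concave revenue, a smoothness condition and long horizons, the worst-case answer is $(T/\epsilon)\,2^{2^{\Theta(1/\eta)}}$, where the lower bound requires $\epsilon\le\eta$. This holds for the MaxMin objective under additive or multiplicative shocks. Under multiplicative shocks it also holds for the MinMax Regret objective and, if hindsight revenue is of order $T$ and the optimal ratio is nonnegative, for the MaxMin Ratio objective. In contrast, the sample size is exponential in $T$ for the two regret-based objectives under additive shocks, for average revenue, and for non-convex sets. The results concern data requirements, not running time.

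*Key words:* dynamic pricing; closed-loop policies; scenario optimization; sample complexity

## 1. Introduction

A retailer pricing a seasonal product learns about the rest of the season from its early sales. The relation between early and late demand is rarely known, and the evidence about it usually consists of past seasons. The firm therefore has to learn from sample paths how to react to a history that it has never seen.

Cohen, Lobel and Perakis (2018) address this problem by fixing a parametric family of policies and optimizing a robust objective over the sampled paths. They need no assumption on the dependence across periods, and their sample size grows with the number of policy parameters. Their guarantee says that the policy usually delivers the value computed in sample. It does not say how much is lost by fixing the family.

It may seem that this loss cannot be controlled. An unrestricted policy is a function on a space of dimension $T-1$. Estimating the uncertainty set does not appear to help either: even for the uniform distribution on a cube, the convex hull of the samples has negligible probability until their number is exponential in $T$ (Dyer et al. 1992). We show that convexity of the uncertainty set is nevertheless enough for some of the standard objectives, and we identify which ones.

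### 1.1. Contributions

We compare a policy learned from data with the best of *all* closed-loop policies for the true uncertainty set. Table 1 gives the number of seasons required in the worst case over instances.

**Table 1. Seasons needed for loss $\eta$ and violation probability $\epsilon$**

| Objective | Multiplicative shocks | Additive shocks |
|---|---|---|
| MaxMin | $(T/\epsilon)\,2^{2^{\Theta(1/\eta)}}$ | $(T/\epsilon)\,2^{2^{\Theta(1/\eta)}}$ |
| MinMax Regret | $(T/\epsilon)\,2^{2^{\Theta(1/\eta)}}$ | $2^{\Omega(T)}$ |
| MaxMin Ratio | $(T/\epsilon)\,2^{2^{\Theta(1/\eta)}}$ | $2^{\Omega(T)}$ |
| Average revenue | $2^{\Omega(T)}$ | $2^{\Omega(T)}$ |

*The table uses the assumptions of section 2.1, fixed confidence, small $\epsilon\le\eta$ and $T\ge 2^{1/\eta^2}$. In the last row the benchmark is the optimal expected revenue.*

The table rests on three results.

(i) In four of its cases, one convex sampled problem produces a polytope that covers most future seasons and has nearly the same closed-loop value as the convex hull of the samples. The number of learned inequalities does not depend on $T$. At fixed accuracy, competing with all policies thus takes the same order of data in $T$ and $\epsilon$ as the classical bound for $T$ static prices.

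(ii) The doubly exponential dependence on $1/\eta$ is necessary for every learning rule, already with linear demand. It follows that no family of decision rules that is affine in polynomially many parameters is near-optimal throughout this range.

(iii) The remaining cases need exponentially many samples at a constant accuracy. In particular, the choice between additive and multiplicative shocks decides whether a regret-optimal policy can be learned from polynomially many seasons.

### 1.2. Literature Review

Sample size bounds for convex programs with sampled constraints are due to Calafiore and Campi (2006) and Campi and Garatti (2008); see Calafiore (2026) for recent refinements. Vayanos et al. (2012) and Cohen et al. (2018) apply such bounds to multi-stage problems after choosing a family of decision rules. Maggioni et al. (2016) avoid decision rules by attaching recourse certificates to the sampled scenarios, and they bound violation probabilities. Hong et al. (2021) learn an uncertainty set with guaranteed coverage and then optimize over it. We also learn a set, and in addition we bound its cost relative to the unknown true set.

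For expected-value objectives, Bertsimas et al. (2023) prove asymptotic optimality under general dependence. Gao et al. (2024) obtain a rate whose exponent is inversely proportional to the horizon, and Park and Hanasusanto (2024) obtain polynomial dependence on the horizon for Markov processes. When the uncertainty set is known, optimal policies are available in structured cases, such as the box model of Bertsimas et al. (2010) and the convex demand advice of Golrezaei et al. (2023). We are not aware of an earlier bound, polynomial in the horizon, for competing with all closed-loop pricing policies on an unknown convex set.

Several of our tools are known. Convex prior information makes affine methods optimal for estimating one linear functional (Sukharev 1986), and our polytope extends this idea to a sequence of decisions. Optimal bid prices form a martingale (Akan and Ata 2009). Our coverage proof is a stable compression argument in the manner of Bousquet et al. (2020). One lower bound uses the exponentiated gradient method of Kivinen and Warmuth (1997).

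**1.2.1. Structure of the Paper.** Section 2 defines the model and the sampled problem. Section 3 shows which models need exponentially many samples. Section 4 gives the upper and lower bounds for the others, and section 5 concludes. All proofs are in the Appendix.

## 2. Model

A forecasting example shows why convexity helps. Suppose that the firm sees $\delta_1,\dots,\delta_{T-1}$ and must predict $\delta_T$. Suppose also that the path lies in a polytope $U$ on which the best worst-case error is $r$. The largest possible $\delta_T$ is a concave function $u$ of the history, the smallest is a convex function $l$, and $u-r\le l+r$. Some affine function lies between the two sides of this inequality. Hence $U$ is contained in a slab on which the best worst-case error is still $r$.

However complicated $U$ is, two inequalities capture what matters for this decision, and two inequalities can be learned from $O(T/\epsilon)$ samples. We look for the analogous inequalities when $T$ pricing decisions share one inventory.

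### 2.1. Model Definition

In period $t$ the firm posts a price $p_t$ in a compact interval $I_t\subseteq[0,1]$, possibly a single point. It then observes a shock $\delta_t$ in a known compact interval $\Delta_t$. Let $\Delta=\prod_t\Delta_t$. Demand takes one of two forms:
$$D_t(p,\delta_t)=d_t(p)+\delta_t\quad\text{(additive)},\qquad D_t(p,\delta_t)=\delta_t\,d_t(p),\ \ \delta_t\ge0\quad\text{(multiplicative)}.$$
The inventory is $C\in[0,T]$. As in Cohen et al. (2018), unsold units are salvaged at $v$ and excess sales cost $o$ per unit. We normalize so that $0\le v\le o\le1$. Revenue is
$$\Pi(p,\delta)=\min_{\lambda\in[v,o]}L(p,\delta,\lambda),\qquad L(p,\delta,\lambda)=\lambda C+\sum_{t=1}^T(p_t-\lambda)D_t(p_t,\delta_t),\tag{1}$$
and hindsight revenue is $\Pi^*(\delta)=\max_p\Pi(p,\delta)$.

ASSUMPTION 1. *For every $t$:*

*(i) $d_t$ is continuous and $0\le D_t\le1$ on $I_t\times\Delta_t$;*

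*(ii) $d_t(p)$ is convex and $p\,d_t(p)$ is concave on $I_t$;*

*(iii) with $\psi_t(\delta_t,\lambda)=\max_{p\in I_t}(p-\lambda)D_t(p,\delta_t)$, the function $\psi_t(\delta_t,\lambda)-\kappa\lambda^2/2$ is concave in $\lambda\in[v,o]$ for each $\delta_t\in\Delta_t$, where $\kappa\geq 0$ is a constant.*

This assumption is in force throughout. Part (i) implies $|L|\le T$. Part (iii) is a smoothness condition, and it holds with $\kappa=b/2$ when demand decreases linearly in price with slope at most $b$.

A *policy* $\pi$ sets each $p_t$ as an arbitrary function of $\delta_1,\dots,\delta_{t-1}$. Its *score* $S(\pi,\delta)$ is

- $\Pi/T$ for MaxMin,
- $(\Pi-\Pi^*)/T$ for MinMax Regret,
- $\Pi/\Pi^*$ for MaxMin Ratio.

The benchmark for an uncertainty set $U$ is $S^*(U)=\max_\pi\inf_{\delta\in U}S(\pi,\delta)$. For MaxMin Ratio we consider only sets on which $\Pi^*\ge\theta T$ and $S^*(U)\ge0$, for a fixed known $\theta\in(0,1/20]$.

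DEFINITION 1. *A rule that maps $N$ sample paths to a policy $\hat\pi$ is $(\eta,\epsilon,\beta)$-accurate if the following holds for every compact convex $U\subseteq\Delta$ and every distribution $\mathcal P$ on $U$. With probability at least $1-\beta$ over $N$ independent samples from $\mathcal P$, the inequality $S(\hat\pi,\delta)\ge S^*(U)-\eta$ holds on a set of $\mathcal P$-probability at least $1-\epsilon$.*

The rule may be randomized, and it knows neither $U$ nor $\mathcal P$. To treat the three objectives together, we define for $\rho\in[0,1]$ and $W\subseteq\Delta$
$$V_\rho(W)=\max_\pi\inf_{\delta\in W}\big[\Pi(\pi(\delta),\delta)-\rho\,\Pi^*(\delta)\big].$$

### 2.2. Sampling-Based Optimization

Under multiplicative shocks, the minimax theorem gives
$$\Pi^*(\delta)=\min_{\lambda\in[v,o]}\Big\{\lambda C+\sum_t\delta_t\max_{p\in I_t}(p-\lambda)d_t(p)\Big\}.\tag{2}$$
This formula extends $\Pi^*$ to a finite concave function on $\mathbb R^T$. We say that we are in the *concave case* if the shocks are multiplicative or $\rho=0$. The construction below is for this case.

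Fix an integer $1\le K\le T$. Split the horizon into $K$ consecutive blocks of length at most $2T/K$, and let $k(t)$ be the block that contains period $t$. We use three objects.

- A *tree* is a family $y=(y^\ell)_{\ell\in\{0,1\}^K}$ of vectors in $\mathbb R^T$ in which $y_t^\ell$ depends only on the first $k(t)$ bits of $\ell$. The trees form a linear space $\mathcal Y$.
- A *price tree* is a tree $p$ with $p^\ell_t\in I_t$.
- A *template* $\sigma=(\omega,\lambda)$ consists of a probability vector $\omega$ on the leaves $\ell$ and a bid price $\lambda^\ell\in[v,o]$ for each leaf.

Let
$$G_\sigma(p,y)=\sum_\ell\omega_\ell\big[L(p^\ell,y^\ell,\lambda^\ell)-\rho\,\Pi^*(y^\ell)\big],\qquad F_\sigma(y)=\max_{p\text{ a price tree}}G_\sigma(p,y).$$
Both functions are finite and convex in $y$, because $L$ is affine in the shocks.

Let $\Sigma$ be the set of templates in which each $\omega_\ell$ is a multiple of $1/(K2^K)$ and each $\lambda^\ell$ lies on the grid $v+(o-v)\{0,1/K,\dots,1\}$. The number of pairs $(\sigma,\ell)$ is
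$$H=2^K|\Sigma|\le2^K\big(e(K+1)^2\big)^{2^K}\le\exp(3K2^K).\tag{3}$$

The variables of our sampled problem are a number $z$ and one affine function $a_{\sigma,\ell}$ on $\mathbb R^T$ for each pair:
$$\begin{aligned}\max_{z,a}\quad&z\\ \text{s.t.}\quad&z+\sum_\ell a_{\sigma,\ell}(y^\ell)\le F_\sigma(y)&&\forall\,\sigma\in\Sigma,\ y\in\mathcal Y,\\&a_{\sigma,\ell}(\delta^{(i)})\ge0&&\forall\,\sigma,\ \ell,\ i=1,\dots,N.\end{aligned}\tag{4}$$
This is a convex program in $H(T+1)+1$ variables. Let $z_N$ be its value. Among its optimal solutions, take the one whose coefficients $a$ have the smallest Euclidean norm. The *learned uncertainty set* is
$$\hat U=\{\delta\in\Delta:\ a_{\sigma,\ell}(\delta)\ge0\ \text{ for all }\sigma,\ell\}.$$
The firm then uses a policy that attains $V_\rho(\hat U)$.

## 3. Model Performance

We first delimit what any rule can achieve.

THEOREM 1. *Let $T\ge32$, $\eta\le1/150$ and $\epsilon,\beta\le1/5$. Each statement below holds for some instance with $d_t(p)=1-p$.*

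*(i) Under additive shocks, every $(\eta,\epsilon,\beta)$-accurate rule for MinMax Regret or MaxMin Ratio has $N>\lfloor e^{T/32}\rfloor/2$.*

*(ii) Under either type of shock, for every rule with $N\le2^{\lfloor T/4\rfloor-1}$ there is a distribution on $\Delta$ for which, with probability at least $1/2$, the expected revenue of the returned policy is at least $T/300$ below the optimum.*

*(iii) Under either type of shock, if convexity is dropped from Definition 1, every $(\eta,\epsilon,\beta)$-accurate rule for any of the three objectives has $N>2^{\lfloor T/4\rfloor-1}$.*

Part (i) has a simple cause. With additive shocks, each hindsight price moves with its own shock, so low regret requires forecasting $T$ numbers. With multiplicative shocks, all hindsight prices are determined by the single bid price in (2).

## 4. Theoretical Guarantees

### 4.1. Existence and Approximation

PROPOSITION 1. *Consider the concave case with $T\ge K^32^K$. Let $U_N$ be the convex hull of any $N\ge1$ paths in $\Delta$. Then (4) has an optimal solution, $U_N\subseteq\hat U$, and*
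$$z_N-(6+\kappa)\frac TK\ \le\ V_\rho(\hat U)\ \le\ V_\rho(U_N)\ \le\ z_N.$$

Thus $H$ inequalities, together with the known box $\Delta$, are almost as valuable to the firm as the whole convex hull.

### 4.2. Probabilistic Guarantees of the Learned Policy

Following Cohen et al. (2018), we allow the samples to come from an artificial distribution $\mathcal P$ that bounds the true distribution $\mathcal Q$, in the sense that $\mathcal Q\le\Gamma\mathcal P$. Historical data correspond to $\Gamma=1$.

THEOREM 2. *Consider the concave case with $T\ge K^32^K$. Let $\mathcal P$ be any distribution on a convex set $U\subseteq\Delta$, let $\mathcal Q\le\Gamma\mathcal P$, and draw*
$$N\ge\frac{2\Gamma}{\epsilon}\Big(H(T+1)+1+\ln\frac1\beta\Big)$$
*independent samples from $\mathcal P$. With probability at least $1-\beta$ we have $\mathcal Q(\hat U)\ge1-\epsilon$. Moreover, on every $\delta\in\hat U$ the learned policy satisfies*
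$$\Pi(\hat\pi(\delta),\delta)-\rho\,\Pi^*(\delta)\ \ge\ z_N-(6+\kappa)\frac TK\ \ge\ V_\rho(U)-(6+\kappa)\frac TK.$$

The middle expression is a guarantee that the firm can read from its data. The last one compares this guarantee with every closed-loop policy, including those designed with knowledge of $U$.

COROLLARY 1. *Consider any of the three objectives under multiplicative shocks, or MaxMin under additive shocks. There is a constant $c=c(\kappa,\theta)$ such that, for $\eta,\epsilon,\beta\in(0,1)$ and $T\ge2^{c/\eta}$, an $(\eta,\epsilon,\beta)$-accurate rule exists with*
$$N\le2^{2^{c/\eta}}\ \frac{T+\ln(1/\beta)}{\epsilon}.$$

### 4.3. A Matching Lower Bound

The double exponential comes from listing the templates, and it may look like an artifact of the method. The next result shows that it cannot be removed.

THEOREM 3. *There is an absolute constant $c_0>0$ with the following property. Let $0<\epsilon\le\eta\le c_0$, $\beta\le1/4$ and $T\ge2^{1/\eta^2}$. For each of the three objectives and either type of shock, there is an instance with $d_t(p)=1-p$ and $\kappa=1/2$ on which every $(\eta,\epsilon,\beta)$-accurate rule has*
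$$N\ge2^{2^{c_0/\eta}}\ \frac T\epsilon.$$

In the hard instance, each type of season has its own bid-price martingale and its own correct opening prices. Convexity allows nature to blend types and thereby conceal the opening price. However, a blend of different martingales makes the rest of the season easier by at least as much as the concealment costs. A firm that knows $U$ therefore loses nothing from blending, while a firm that relies on data must learn doubly exponentially many types one at a time.

COROLLARY 2. *On an instance from Theorem 3, consider a family of policies whose prices are affine in a parameter $s$ ranging over a compact convex subset of $\mathbb R^n$. The prices may depend on the history in any measurable way. If for every set $U$ allowed in Definition 1 the family contains a policy with worst-case score at least $S^*(U)-\eta$, then $n\ge\frac T2\,2^{2^{c_0/\eta}}-3$.*

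At $T=\lceil2^{1/\eta^2}\rceil$, this bound exceeds every fixed power of $T$ as $\eta\to0$. In particular, it excludes affine policies and polynomial policies of any fixed degree.

## 5. Conclusion

Convexity of the uncertainty set is enough to learn a near-optimal closed-loop robust pricing policy from a number of seasons that is linear in the horizon. This holds for all three robust objectives when market size is uncertain, and for MaxMin when shocks are additive. For the other objectives in Table 1, exponentially many seasons are needed.

The dependence on accuracy makes the general rule impractical, and Theorem 3 shows that a practical guarantee against this benchmark requires further assumptions. Three questions remain outside our results. We have not bounded the time needed to compute a policy for $\hat U$. Theorem 3 uses periods with a fixed price and requires $\epsilon\le\eta$, so other regimes may be easier. Finally, the separation from average revenue is a long-horizon statement, and it does not explain the two-period experiments of Cohen et al. (2018).

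## Appendix A: Proof of Theorem 1

### A.1. A Family of Instances

The following layout is used here and in Appendix D. Take $d_t(p)=1-p$, $v=0$ and $o=1$.

- There are $m$ *flexible* periods, with $I_t=[1/2,1]$ and certain demand $1-p$. In these periods we write $p_t=(3+z_t)/4$ with $z_t\in[-1,1]$.
- In all other periods $I_t=\{1/2\}$, and demand is an uncertain number in $[0,1/2]$. A *signal* with value $u\in[0,1]$ is a pair of such periods with demands $u/2$ and $(1-u)/2$.
- The season ends with $m$ fixed-price periods, each with demand $(1+y)/4$, where $y\in[-1,1]$. Unused periods have zero demand.

Shocks act only where the price is fixed, so the instance can be read as additive or as multiplicative. Let $C=(m+\text{number of signals})/2$ and $A_0=C/2+m/16$. Write $\bar z$ and $|z|^2$ for the averages of $z_t$ and $z_t^2$ over the flexible periods. Substituting $\lambda=(1+\xi)/2$ in (1) gives
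$$L=A_0-\tfrac m{16}\big(|z|^2+2\xi(y-\bar z)\big),\quad\Pi=A_0-\tfrac m{16}\big(|z|^2+2|y-\bar z|\big),\quad\Pi^*=A_0-\tfrac m{16}y^2.\tag{5}$$
The last formula holds because $|z|^2+2|y-\bar z|\ge\bar z^2+2y(y-\bar z)\ge y^2$, with equality at $z\equiv y$. If $m\ge T/5$, then $\Pi^*\ge C/2\ge T/20$.

### A.2. Parts (ii) and (iii)

Let $m=\lfloor T/4\rfloor$. Before the flexible periods, $m$ signals display a uniformly random word $u\in\{0,1\}^m$. Set $y=\chi(u)$ for a function $\chi$ with values $\pm1$, and let $U$ be the set of these $2^m$ paths. A firm that knows $\chi$ earns $\Pi^*$ on every path, and $\Pi^*$ is constant on $U$.

Choose the values of $\chi$ independently and uniformly. If $N\le2^{m-1}$, at least half of the words are absent from the sample. Given the sample and the returned policy, each absent word has $\bar zy\le0$ with probability at least $1/2$, independently of the others. On such a word, (5) gives $\Pi^*-\Pi\ge m/16$.

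Hence, with probability at least $1/2$, at least a quarter of all words lose $m/16$ or more. By averaging, the same holds for some fixed $\chi$. Both parts follow because $m/64\ge T/300$ and $\Pi^*\le T$.

### A.3. Part (i)

Take $C=T$, $v=0$, $I_t=[1/4,1/2]$ and $\delta_t=(c_t-1)/4$ with $c_t\in[-1,1]$. Writing $p_t=(3+z_t)/8$, we obtain
$$\Pi^*-\Pi=\tfrac1{64}\sum_t(z_t-c_t)^2,\qquad T/16\le\Pi^*\le T/4.$$
Let $M=\lfloor e^{T/32}\rfloor$ and draw $c^1,\dots,c^M$ independently and uniformly from $\{\pm1\}^T$. Let $\mathcal P$ pick one of these paths uniformly, and let $U$ be their convex hull.

A firm that knows $U$ can use exponentiated gradient. It keeps a probability vector $w$, initially uniform, and plays $z_t=\sum_iw_ic^i_t$. It then multiplies $w_i$ by $\exp((c_t-z_t)c_t^i)$ and renormalizes. On a path $c=\sum_i\alpha_ic^i$, Hoeffding's lemma shows that the relative entropy $\mathrm{KL}(\alpha\|w)$ falls by at least $(c_t-z_t)^2/2$ in period $t$. Therefore $\sum_t(z_t-c_t)^2\le2\ln M$. On all of $U$, regret is at most $T/1024$ and the ratio is at least $1-1/64$.

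If $N\le M/2$, at least half of the indices are not sampled. The vector of such an index is uniform and independent of the returned policy. With probability at least $1/2$, it therefore has $z_tc_t\le0$ in at least $T/2$ periods. Its regret is then at least $T/128$, and its ratio is at most $1-1/32$. Given the sample and the policy, these events are independent across indices. So, with probability at least $1/2$, at least a quarter of all indices fall short of the benchmark by more than $1/150$. Averaging gives a fixed $U$ with the same property. ∎

## Appendix B: Proof of Proposition 1

LEMMA 1. *For either type of shock and every nonempty $W\subseteq\Delta$,*
$$V_\rho(W)=\inf_\mu\ \max_\pi\ \mathbb E_\mu\big[L(\pi(\delta),\delta,\lambda)-\rho\,\Pi^*(\delta)\big],$$
*where $\mu$ ranges over the finitely supported laws of $(\delta,\lambda)$ on $W\times[v,o]$.*

*Proof.* Fan's (1953) minimax theorem allows $\max$ and $\inf$ to be exchanged for a function that is concave and upper semicontinuous on a compact convex set in the maximizing variable and convex in the minimizing variable. The policies form a product of compact intervals, which is compact and convex. The expectation is continuous in $\pi$, concave in $\pi$ by Assumption 1(ii), and affine in $\mu$. For fixed $\pi$, its infimum over $\mu$ is $\inf_W[\Pi-\rho\Pi^*]$ by (1). ∎

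For a nonempty compact convex $W\subseteq\Delta$, define
$$Z(W)=\min_{\sigma\in\Sigma}\ \min\{F_\sigma(y):\ y\in\mathcal Y,\ y^\ell\in W\text{ for all }\ell\}.$$

LEMMA 2. *In the concave case with $T\ge K^32^K$, we have $V_\rho(W)\le Z(W)\le V_\rho(W)+(6+\kappa)T/K$.*

*Proof.* A policy applied to a tree produces a price tree, and $\Pi\le L$. This gives the first inequality.

For the second, fix $\mu$ as in Lemma 1 and call its inner maximum $\mathrm{val}(\mu)$. Let $\mathcal F_t$ be generated by $\delta_1,\dots,\delta_t$, and put
$$\lambda_t=\mathbb E[\lambda\mid\mathcal F_t],\qquad m_t=\mathbb E[\delta_t\mid\mathcal F_{t-1}],\qquad A=\mathbb E[\lambda C-\rho\,\Pi^*(\delta)].$$
Let $b_k$ be the value of $\lambda_t$ at the end of block $k$, with $b_0=\lambda_0$. We compare both $\mathrm{val}(\mu)$ and $Z(W)$ with
$$R=A+\sum_t\mathbb E\,\psi_t(m_t,b_{k(t)}).$$

*Step 1: A lower bound on $\mathrm{val}(\mu)$.* Let $p_t$ attain $\psi_t(m_t,\lambda_{t-1})$. This defines a policy. Since $D_t$ is $\mathcal F_t$-measurable, lies in $[0,1]$ and is affine in $\delta_t$,
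$$\mathbb E[(p_t-\lambda)D_t]=\mathbb E[(p_t-\lambda_t)D_t]\ge\mathbb E\,\psi_t(m_t,\lambda_{t-1})-\mathbb E|\lambda_t-\lambda_{t-1}|.$$
The expected squared increments of $\lambda_t$ sum to at most $1/4$, so the last terms sum to at most $\sqrt T/2\le T/(2K)$. By Assumption 1(iii) and Jensen's inequality given $\mathcal F_{t-1}$,
$$\mathbb E\,\psi_t(m_t,b_{k(t)})-\mathbb E\,\psi_t(m_t,\lambda_{t-1})\le\tfrac\kappa2\big(\mathbb Eb_{k(t)}^2-\mathbb E\lambda_{t-1}^2\big)\le\tfrac\kappa2\big(\mathbb Eb_{k(t)}^2-\mathbb Eb_{k(t)-1}^2\big).$$
The right side sums to at most $\frac\kappa2\cdot\frac{2T}K\cdot\frac14$. Hence
$$\mathrm{val}(\mu)\ge R-\big(\tfrac12+\tfrac\kappa4\big)T/K.\tag{6}$$

*Step 2: Splitting $\mu$ into binary trees.* Fix a history through block $k-1$ that has positive probability. Consider the laws on its possible continuations through block $k$ under which the mean of $b_k$ is $b_{k-1}$. They form the intersection of a simplex with one linear equation, so each vertex is supported on at most two continuations. The conditional law under $\mu$ is a mixture of these vertices.

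Grow a random binary tree from the empty history. At each node, independently draw a vertex from the corresponding mixture, and attach its two continuations with their probabilities. A one-point vertex is attached twice, with probability $1/2$ each. This yields a random tree $Y$ with paths in $W$. It also yields a template $\sigma^\circ=(\omega^\circ,\lambda^\circ)$, where $\omega^\circ$ gives the leaf probabilities and $\lambda^{\circ\ell}=\lambda_T(Y^\ell)$.

Now draw a leaf $\ell$ from $\omega^\circ$. By construction, $\delta=Y^\ell$ has the same law as under $\mu$. Also, given $(Y,\sigma^\circ)$ and the first $k$ bits of $\ell$, the mean of $\lambda^{\circ\ell}$ is $b_k(\delta)$.

*Step 3: Averaging trees with the same template.* Round $\sigma^\circ$ to $\sigma\in\Sigma$, moving the weights by at most $1/K$ in $\ell_1$ norm and each bid price by at most $1/(2K)$. On $\Delta$ we have $|L-\rho\Pi^*|\le2T$ and $|\partial L/\partial\lambda|\le T$. So the rounding changes $G$ by at most $3T/K$.

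The average $y_\sigma=\mathbb E[Y\mid\sigma]$ is a tree, and its paths lie in $W$ because $W$ is convex. Let $p_\sigma$ attain $F_\sigma(y_\sigma)$. By Jensen's inequality,
$$Z(W)\le\mathbb E\,G_\sigma(p_\sigma,y_\sigma)\le\mathbb E\,G_\sigma(p_\sigma,Y)\le\mathbb E\,G_{\sigma^\circ}(p_\sigma,Y)+3T/K.$$
Write $q_t=(p_\sigma)_t^\ell$. Given $(Y,\sigma^\circ)$, both $q_t$ and $\delta_t$ depend only on the first $k(t)$ bits of $\ell$. Step 2 therefore gives
$$\mathbb E\,G_{\sigma^\circ}(p_\sigma,Y)=A+\mathbb E\sum_t(q_t-b_{k(t)})D_t(q_t,\delta_t)\le R+\mathbb E\,\mathcal E,$$
where
$$\mathcal E=\sum_t(q_t-b_{k(t)})\big[D_t(q_t,\delta_t)-D_t(q_t,m_t)\big].$$

*Step 4: Bounding $\mathcal E$.* Round each $b_k$ to the bid-price grid, which changes $\mathcal E$ by at most $T/(2K)$. The sequence of prices $q_t$ and rounded bid prices then takes at most $H(K+1)^K\le\exp(6K2^K)$ values.

For each fixed value of this sequence, the sum is a martingale in $\mathcal F_t$, and each increment lies conditionally in an interval of length one. By Hoeffding's lemma, the expected maximum of $n$ such sums is at most $\sqrt{T\ln(n)/2}$. Thus
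$$\mathbb E\,\mathcal E\le T/(2K)+\sqrt{3K2^KT}\le(\tfrac12+\sqrt3)\,T/K.$$

Together with (6), this gives $Z(W)\le\mathrm{val}(\mu)+(6+\kappa)T/K$. Taking the infimum over $\mu$ proves the lemma. ∎

*Proof of Proposition 1.* Every feasible $(z,a)$ in (4) satisfies $z\le Z(U_N)$, because all the functions $a_{\sigma,\ell}$ are nonnegative on $U_N$.

To attain this value, fix $\sigma$ and let $y_*$ minimize $F_\sigma$ over the polyhedron $\mathcal Y\cap U_N^{2^K}$. Some subgradient $g$ of $F_\sigma$ at $y_*$ has $-g$ in the normal cone of this polyhedron. The normal cone of an intersection of polyhedra is the sum of their normal cones (Rockafellar 1970, Corollary 23.8.1). Hence $g=\nu+(\vartheta_\ell)_\ell$, where $\nu\perp\mathcal Y$ and
$$a_{\sigma,\ell}(\delta):=\vartheta_\ell\cdot(\delta-y_*^\ell)\ge0\qquad\text{for all }\delta\in U_N.$$
For every $y\in\mathcal Y$, the subgradient inequality gives $F_\sigma(y)\ge F_\sigma(y_*)+\sum_\ell a_{\sigma,\ell}(y^\ell)$. Doing this for each $\sigma$ shows that $z_N=Z(U_N)$ is attained. The optimal set is closed and convex, so its minimum-norm element exists and is unique.

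The constraints of (4) give $U_N\subseteq\hat U$ and $Z(\hat U)\ge z_N$. Applying Lemma 2 to $\hat U$ and to $U_N$ completes the proof. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

The next lemma is a version of the standard scenario bound. We include a short proof that needs no non-degeneracy condition.

LEMMA 3. *Consider maximizing $z$ over $(z,a)\in X\cap X_{\delta^{(1)}}\cap\dots\cap X_{\delta^{(N)}}\subseteq\mathbb R^n$, where all sets are closed and convex and ties are broken by the smallest $\|a\|$. Suppose that a solution exists for every nonempty sample. If the samples are independent with law $\mathcal P$ and $N\ge2(n+\ln(1/\beta))/\epsilon$, then with probability at least $1-\beta$ the solution lies in $X_\delta$ with $\mathcal P$-probability at least $1-\epsilon$.*

*Proof.* The points of $X$ that are strictly preferred to the solution form a convex set, which is disjoint from $\bigcap_iX_{\delta^{(i)}}$. By Helly's theorem, at most $n$ samples already exclude all these points. Every subsample containing them has the same solution.

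Keep each sample independently with probability $1/e$. Given the data, the solution is unchanged with probability at least $e^{-n}$, and in that case it satisfies all dropped constraints. On the other hand, the dropped samples are independent of the solution computed from the kept ones. Therefore
$$e^{-n}\,\Pr(\text{violation probability}>\epsilon)\le\mathbb E(1-\epsilon)^{\#\text{dropped}}=\big(1-(1-1/e)\epsilon\big)^N\le e^{-\epsilon N/2}.\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 3 to (4) with $\epsilon/\Gamma$ in place of $\epsilon$, and use $\mathcal Q\le\Gamma\mathcal P$. This gives the coverage statement. Convexity gives $U_N\subseteq U$, so $V_\rho(U_N)\ge V_\rho(U)$. Proposition 1 gives the rest. ∎

*Proof of Corollary 1.* Let $K=\lceil(7+\kappa)/(\theta\eta)\rceil$. For MaxMin and MinMax Regret, apply Theorem 2 with $\rho=0$ and $\rho=1$, respectively.

For MaxMin Ratio, apply Theorem 2 for every $\rho\in\{0,1/K,\dots,1\}$, with parameters $\epsilon/(K+1)$ and $\beta/(K+1)$. Let $W$ be the intersection of the resulting sets with $\{\Pi^*\ge\theta T\}$, and return a policy that attains $S^*(W)$. With probability at least $1-\beta$ we have $\mathcal P(W)\ge1-\epsilon$.

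Let $\rho$ be the largest grid point not exceeding $S^*(U)$. Then $V_\rho(U)\ge0$, so some policy has $\Pi\ge\rho\Pi^*-(6+\kappa)T/K$ on $W$. Hence
$$S^*(W)\ge S^*(U)-\frac1K-\frac{6+\kappa}{\theta K}\ge S^*(U)-\eta.$$
In all cases the sample size follows from (3). ∎

## Appendix D: Proofs of Theorem 3 and Corollary 2

### D.1. Many Well-Separated Martingales

On $\mathbb R^{2n}$ we use the norm $\|g\|^2=\sum_kg_k^2+(\sum_kg_k)^2$, and $\operatorname{dist}$ refers to this norm. Let
$$\gamma=10^{-4},\qquad B=\lceil100\sqrt n\rceil,\qquad M=\big\lfloor2^{2^{n/2}/4}\big\rfloor.$$

LEMMA 4. *For all large $n$, there are martingale difference sequences $X^1,\dots,X^M$, with supports $\mathcal X_s\subseteq\{-1,0,1\}^{2n}$ and partial sums in $[-B,B]$, that have the following property. For $s\ne s'$ and every finitely valued martingale difference sequence $g\in\mathbb R^{2n}$, in any filtration,*
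$$\mathbb E\operatorname{dist}(g,\mathcal X_s)^2+\mathbb E\operatorname{dist}(g,\mathcal X_{s'})^2\ge\gamma n.$$

*Proof.* Let $\alpha=1/128$. A Hamming ball of radius $2\alpha n$ in the $n$-cube has at most $2^{n/8}$ points. Choose maps $c_s:\{\pm1\}^n\to\{0,1\}^n$ with independent uniform values.

Fix $s\ne s'$ and a set of at most $2\alpha n$ coordinates, and let $u^\dagger$ denote $u$ with these coordinates flipped. Count the words $u$ for which $c_s(u)$ and $c_{s'}(u^\dagger)$ are within Hamming distance $2\alpha n$. This count is binomial with mean at most $2^{n/8}$. For large $n$, it reaches $R=2^{n/2}$ with probability at most $(e2^{n/8}/R)^R\le2^{-R}$. Since $M^22^n2^{-R}<1$, we can fix the maps so that all these counts are below $R$.

Call a word *ambiguous* for $(s,s')$ if there are words $u',u''$, each within distance $\alpha n$ of it, such that $c_s(u')$ and $c_{s'}(u'')$ are within distance $2\alpha n$. At most $R\cdot2^{n/8}\cdot2^{n/8}=2^{3n/4}$ words are ambiguous.

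To define $X^s$, draw $u,\tilde u\in\{\pm1\}^n$ independently and uniformly. Form the vector whose first half is $u$ and whose second half is the coordinatewise product of $c_s(u)$ and $\tilde u$. Replace all entries by zero after the partial sum first reaches $\pm B$. We call a vector of $\mathcal X_s$ *stopped* if its total sum is $\pm B$.

Suppose that $g$ violates the claim. Let $x\in\mathcal X_s$ and $x'\in\mathcal X_{s'}$ be nearest points to $g$, at distances $r$ and $r'$, so that $\mathbb E(r^2+r'^2)<\gamma n$. Orthogonality of martingale differences gives
$$\mathbb E\Big(\sum_kg_k\Big)^2=\mathbb E\sum_kg_k^2\le4n+2\mathbb Er^2\le6n.$$
It follows that $\mathbb E(\sum_kx_k)^2\le14n$. So $x$ is stopped with probability at most $14n/B^2\le0.0014$, and the same holds for $x'$.

Let $\hat u_k=\operatorname{sign}(g_k)$ for $k\le n$, with $\operatorname{sign}(0)=1$. We bound the probability that $\hat u$ is ambiguous in two ways.

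First, with probability at least $1-0.0028-\gamma/\alpha>1/2$, neither vector is stopped and $r^2+r'^2\le\alpha n$. In this event the first halves of $x$ and $x'$ are within Hamming distance $\alpha n$ of $\hat u$. The supports of their second halves differ in at most $\|x-x'\|^2\le2\alpha n$ places. Hence $\hat u$ is ambiguous with probability greater than $1/2$.

Second, the conditional mean of $\hat u_k$ given the past equals that of $\hat u_k-g_k$. A sign with mean $b$ has relative entropy at most $b^2$ from a fair sign. The chain rule and Jensen's inequality therefore give
$$\mathrm{KL}(\operatorname{law}(\hat u)\,\|\,\text{uniform})\le\mathbb E\sum_{k\le n}(|g_k|-1)^2\le\mathbb Er^2+n\Pr(x\text{ is stopped})\le0.0015\,n.$$
Here we used $(|g_k|-1)^2\le(g_k-x_k)^2+\mathbf 1\{x_k=0\}$. The ambiguous words have uniform probability at most $2^{-n/4}$. By the data processing inequality, $\hat u$ is ambiguous with probability at most
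$$\frac{0.0015\,n+\ln2}{(n/4)\ln2}<\frac12$$
for large $n$. This is a contradiction. ∎

### D.2. The Instance

Fix $\rho\in[0,1]$ and a large $n$, and use the layout of Appendix A.1. Divide the $m$ flexible periods into blocks $0,\dots,2n+1$. The last block has the share $w_{2n+1}=1/2$ of these periods, and each other block has the share $w_k=w:=1/(4n+2)$.

For $x\in\mathbb R^{2n+2}$, let $\bar x=\sum_kw_kx_k$ and $|x|^2=\sum_kw_kx_k^2$, with inner product $\langle\cdot,\cdot\rangle$. Define
$$Q(x)=|x|^2-\rho\bar x^2,\qquad\nabla x=(x_k-x_{k-1})_{k=1}^{2n}.$$
The quantity $\|\nabla x\|^2$ is the sum of squared differences around the cycle $x_0,\dots,x_{2n}$. Hence
$$|x|^2\ \ge\ Q(x)\ \ge\ \sum_kw_k(x_k-\bar x)^2\ \ge\ \frac w4\|\nabla x\|^2.\tag{7}$$
By (5),
$$\Pi-\rho\Pi^*=(1-\rho)A_0-\tfrac m{16}\Lambda,\qquad\Lambda:=|z|^2+2|y-\bar z|-\rho y^2\le5.\tag{8}$$

Let $\zeta=1/(8B)$. Since $n\zeta^2$ is bounded below, we can fix an absolute constant $\tau>0$ with
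$$\tau\le\min\{1/8,\ \gamma n\zeta^2/256\}.\tag{9}$$
Let $J=\lfloor T/8\rfloor$. Take signs $\chi(s,j)$ for $1\le s\le M$ and $0\le j\le J$, with $\chi(s,0)=1$.

*Target paths.* For a pair $(s,j)$, define a martingale by
$$x_0=\tau\chi(s,j),\qquad x_k=x_0+\zeta(X^s_1+\dots+X^s_k)\quad(1\le k\le2n).$$
These values lie in $[-1/4,1/4]$. Consider $Q(x)$ as a function of the last coordinate $x_{2n+1}$. It is at most $1/16$ at $x_{2n}$. At $\pm1$ it is at least $\frac14(\frac34)^2=9/64$, by the second inequality in (7). It therefore equals $1/8$ at a point of $(-1,x_{2n})$ and at a point of $(x_{2n},1)$. Let $x_{2n+1}$ take these two values with conditional mean $x_{2n}$. Then $x$ is a martingale, and
$$Q(x)=1/8\quad\text{on every outcome}.\tag{10}$$

*Demand paths.* Partition $[-16B,16B]^{2n}$ into $(64nB)^{2n}$ cubes of side $1/(2n)$. Let $f_s(g)$ be the infimum of $\operatorname{dist}(\cdot,\mathcal X_s)^2$ over the cube containing $g$. Each cube has squared diameter at most $2$, so
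$$f_s(g)\le\operatorname{dist}(g,\mathcal X_s)^2\le2f_s(g)+4.\tag{11}$$
The demand path of an outcome $(s,j,x)$ is as follows.

- Before block $0$, *opening signals* display the values of $f_s$ on all cubes, scaled into $[0,1]$ by a common constant. They also display the indicator vector of $j$.
- Just before each block $k\ge1$, one signal displays $(1+x_k)/2$.
- The final periods have $y=\bar x$.

Let $U$ be the convex hull of these finitely many paths.

### D.3. The Value of Knowing $U$

LEMMA 5. *For every $\chi$, some policy has $\Lambda\le1/8$ on all of $U$.*

*Proof.* Fix a finitely supported law of $(\delta,\xi)$ on $U\times[-1,1]$. By Lemma 1 and (5), it suffices to find a policy with
$$\Psi:=\mathbb E\big[|z|^2+2\xi(y-\bar z)-\rho y^2\big]\le1/8.$$

Write each $\delta$ in the support as a mixture of generating paths. Given $(\delta,\xi)$, draw $(s,j,x)$ from this mixture, and let $u=\mathbb E[x\mid\delta]$. Let $\mathcal G_k$ be the information available at the start of block $k$. Then $y=\bar u$, and $u_k$ is $\mathcal G_k$-measurable for $k\ge1$.

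Play $z_k=\mathbb E[\xi\mid\mathcal G_k]$ throughout block $k$. Conditioning gives
$$\mathbb E[\xi\bar z]=\mathbb E|z|^2,\qquad\mathbb E[\xi y]=\mathbb E\langle z,u\rangle+w\,\mathbb E[(\xi-z_0)u_0].$$
Hence
$$\Psi=\mathbb EQ(u)-\mathbb E|z-u|^2+2w\,\mathbb E[(\xi-z_0)u_0].$$
The vectors $z$ and $u$ are functions of $\delta$, and $\mathbb E[x-u\mid\delta]=0$. Together with (10), this gives
$$\mathbb EQ(u)=\tfrac18-\mathbb EQ(x-u),\qquad\mathbb EQ(x-u)+\mathbb EQ(z-u)=\mathbb EQ(z-x).$$
Put $g=\nabla z/\zeta\in[-16B,16B]^{2n}$. Since $\nabla x/\zeta\in\mathcal X_s$, inequalities (7) and (11) yield
$$\Psi\le\frac18-\frac{w\zeta^2}4\,\mathbb Ef_s(g)+2w\,\mathbb E[(\xi-z_0)u_0].\tag{12}$$

It remains to show that the middle term outweighs the last. For the rest of the proof, we condition on an atom of $\mathcal G_0$.

The sequence $g$ is still a martingale difference sequence. For each fixed index $i$, let $a_i=\mathbb Ef_i(g)$. By Lemma 4 and (11), $a_i+a_{i'}\ge(\gamma n-8)/2\ge\gamma n/4$ for $i\ne i'$ and large $n$. So there is an index $s^*$ such that $a_i\ge\gamma n/8$ for all $i\ne s^*$.

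The function $f=\sum_i\Pr(s=i\mid\delta)f_i$ is displayed by the opening signals, so it is the same for all $\delta$ in the atom. Since $g$ is a function of $\delta$, we have $e:=\mathbb Ef_s(g)=\mathbb Ef(g)$. Now expand $f$ using the weights of any one path $\delta'$ in the atom:
$$e=\sum_i\Pr(s=i\mid\delta=\delta')\,a_i\ \ge\ \frac{\gamma n}8\Pr(s\ne s^*\mid\delta=\delta').$$

The law of $j$ given $\delta$ is also displayed by the opening signals. Thus $u^*=\tau\,\mathbb E[\chi(s^*,j)\mid\delta]$ is constant on the atom, and
$$|u_0-u^*|\le2\tau\Pr(s\ne s^*\mid\delta)\le\frac{16\tau e}{\gamma n}.$$
Finally, $\xi-z_0$ has mean zero and absolute value at most $2$. By (9),
$$2w\,\mathbb E[(\xi-z_0)u_0]=2w\,\mathbb E[(\xi-z_0)(u_0-u^*)]\le\frac{64w\tau e}{\gamma n}\le\frac{w\zeta^2}4\,e.$$
Averaging over the atoms and substituting in (12) proves the lemma. ∎

### D.4. The Cost of Not Knowing $U$

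Fix $q\in(0,1]$. With probability $q$, the distribution $\mathcal P$ draws $(s,j)$ uniformly among the $MJ$ pairs with $j\ge1$ and then generates $x$. Otherwise it returns one fixed path with $j=0$.

Fix a policy, the signs $\chi$ and a pair $(s,j)$. The prices in block $k$ depend only on $x_0,\dots,x_k$. Since $x$ is a martingale with $|x_{2n+1}|\le1$, equation (10) gives
$$\mathbb E\Lambda\ge\mathbb E\big[|z|^2+2x_{2n+1}(\bar x-\bar z)-\rho\bar x^2\big]=\tfrac18+\mathbb E|z-x|^2.$$
Here $x$ is regarded as constant within each block.

The opening signals do not depend on $\chi(s,j)$. So for at least one of the two values of this sign, block $0$ alone contributes at least $w\tau^2$ to $|z-x|^2$. Call the pair *lost* if this happens for its actual sign. Since $\Lambda\le5$, a lost pair has
$$\Lambda>\tfrac18+\tfrac12w\tau^2\tag{13}$$
with conditional probability at least $w\tau^2/10$.

Choose the signs with $j\ge1$ independently and uniformly, and suppose that $N\le MJ/(8q)$. By Markov's inequality, with probability at least $3/4$, at least half of the pairs are absent from the sample. The signs of the absent pairs are independent of each other and of the returned policy. So, with conditional probability at least $1/2$, at least half of these pairs are lost.

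Consequently, there is a fixed $\chi$ for which, with probability at least $3/8$, event (13) has $\mathcal P$-probability at least $qw\tau^2/40$.

### D.5. Choice of Parameters

*Proof of Theorem 3.* Let $n$ be the largest integer with $w\tau^2/160\ge\eta$, so that $n=\Theta(1/\eta)$. Take $m\in[T/5,T/4]$ divisible by $4n+2$. The flexible periods, the final periods and the indicator of $j$ use at most $3T/4+2$ periods. The other signals use $2^{O(n\log n)}$ periods. All of them fit into the horizon when $T\ge2^{1/\eta^2}$ and $\eta$ is small.

We check that (13) implies $S<S^*(U)-\eta$.

- For MaxMin and MinMax Regret, take $\rho=0$ and $\rho=1$, respectively. By Lemma 5 and (8), the shortfall in $\Pi-\rho\Pi^*$ exceeds $mw\tau^2/32\ge\eta T$.
- For MaxMin Ratio, take $\rho=1-m/(128A_0)\in(0,1)$, noting that $A_0$ does not depend on $\rho$. Then $\Pi-\rho\Pi^*=\frac m{16}(\frac18-\Lambda)$, so Lemma 5 gives $S^*(U)\ge\rho$. Since $T/20\le\Pi^*\le T$, event (13) implies $\Pi/\Pi^*<\rho-\eta$.

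Set $q=80\epsilon/(w\tau^2)$, which is at most $1/2$ because $\epsilon\le\eta$. If $N\le MJ/(8q)$, Appendix D.4 shows that the violation probability is at least $2\epsilon$ with probability at least $3/8>\beta$. Every accurate rule therefore has
$$N>\frac{MJ}{8q}\ge\frac{MJ\eta}{4\epsilon}\ge2^{2^{c_0/\eta}}\,\frac T\epsilon$$
for a sufficiently small absolute constant $c_0$. ∎

*Proof of Corollary 2.* Maximize $z$ over $(z,s)$, subject to the score being at least $z$ on every sampled path. This is a convex program in $n+1$ variables, and its value is at least $S^*(U)-\eta$. By Lemma 3, it is an $(\eta,\epsilon,1/4)$-accurate rule with $N=\lceil2(n+1+\ln4)/\epsilon\rceil$. Comparing with Theorem 3 gives the claim. ∎
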